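# Instance-Optimal Graph Reconstruction with a Connected Components Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected components (CC) query reveals how a chosen induced subgraph of a hidden graph splits into components. The known bounds for Graph Reconstruction (GR) with these queries concern the worst graph with a given number of edges, maximum degree, treewidth, or degeneracy. We determine the query complexity of *every individual graph* up to a polylogarithmic factor. Let $G$ have $n$ vertices and $m$ edges, and let $\rho\ge 1$ be the largest ratio of the number of edges to the independence number over its induced subgraphs. We prove the following.

1. One randomized algorithm, given no information about $G$, reconstructs it with $O(\rho\log^5 n)$ CC queries. For every $G$, even verifying $G$ takes $\Omega(\rho)$ CC queries.
2. The complexity remains $\tilde\Theta(\rho)$ if the oracle reports only one vertex of each component, and also if it reports a spanning tree of each component.
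3. If queries contain at most $s$ vertices, the complexity of every graph is $\tilde\Theta(\rho+m/s+n^2/s^2)$.
4. Deterministic algorithms must exceed $\rho$ by a polynomial factor on some graphs. So must polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

In Graph Reconstruction (GR), an algorithm knows the vertices of a graph and must find its edges by questioning an oracle. Many oracles describe the subgraph induced by a queried set. They may report whether it has an edge [1], one of its maximal independent sets [9], or its number of components [3].

Harviainen and Parviainen [7] introduced the connected components (CC) oracle, which reports the components themselves. It answers at once all the separation tests of a Markov network that share a conditioning set. For a graph with $m$ edges, maximum degree $\Delta$, treewidth $k$, and degeneracy $d$, they gave algorithms that use $O(\min\{m/\log m,\Delta^2,k^2\}\log n)$ and $O(d^2\log^2 n)$ queries. They also proved lower bounds of order $m$, $\Delta^2$, $k^2$, and $d^2$.

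These lower bounds all come from one family, two cliques with unknown edges between them. They do not tell us what makes a general graph difficult. For example, all four upper bounds are at least quadratic in $n$ on dense bipartite graphs, which contain no large clique. We ask how many queries each particular graph needs, and whether a single algorithm can attain this number on all graphs.

**Instance optimality.** An algorithm is *instance-optimal* [5] up to a factor $f(n)$ if, on every graph, it makes at most $f(n)$ times as many queries as any other correct algorithm. The competitor may be designed for the graph at hand, in which case it only has to confirm a correct guess. Instance optimality therefore says that reconstruction is nearly as easy as *verification*. The two tasks have been compared for other oracles [8, 10].

**Our contributions.** We show that the complexity of a graph $G$ is determined by its *edge-independence ratio*
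$$\rho(G)=\max\Big\{1,\ \max_{\emptyset\ne U\subseteq V}\frac{|E(G[U])|}{\alpha(G[U])}\Big\},$$
where $\alpha$ is the independence number. Our main algorithm uses $O(\rho\log^5 n)$ queries (Theorem 8), and every algorithm uses $\Omega(\rho)$ queries on every graph (Theorem 13). The algorithm is thus instance-optimal up to a factor $O(\log^5 n)$. A factor $\Omega(\log n)$ is unavoidable.

A graph with at least one edge and chromatic number $\chi$ has $\rho\le m$ and $\rho\le\chi d\le d(d+1)$. Hence one bound recovers all four bounds of [7] up to logarithmic factors, and it is often polynomially smaller. Graphs of bounded chromatic number take $\tilde\Theta(d)$ queries, and all triangle-free graphs take $\tilde O(n)$ queries. When the parameters are constants, the bounds of [7] have fewer logarithms.

We also answer two questions raised in [7]. The first is whether an oracle that returns one vertex from each component allows similar bounds. It does, on every graph, even if an adversary chooses the vertices (Theorem 19). The second concerns queries of bounded size, for which we obtain nearly matching bounds for every graph and every size limit (Theorems 10 and 13).

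Our algorithm uses randomness and computes maximum independent sets. Theorems 16 and 17 show that randomness is necessary, and that superpolynomial time is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Tables 1 and 2 list the results.

**Table 1.** Upper bounds on the expected number of queries. The algorithms are adaptive, never err, and are given no parameter of $G$.

| Theorem | Oracle | Complexity |
|---|---|---|
| 8 | CC | $O(\rho\log^5 n)$ |
| 10 | CC, query size at most $s$ | $\tilde O(\rho+m/s+n^2/s^2)$ |
| 19 | one vertex per component | $O(\rho\log^6 n)$ |

**Table 2.** Lower bounds for adaptive algorithms.

| Theorem | Setting | Complexity | Comments |
|---|---|---|---|
| 13 | CC | $\Omega(\rho)$ | every graph |
| 13 | CC, query size at most $s$ | $\Omega(\rho+m/s+n^2/s^2)$ | every graph |
| 20 | spanning forest | $\Omega(\rho/\log n)$ | every graph |
| 16 | CC, deterministic | $\Omega(n^{1/4})$ | some graph with $\rho=\tilde O(n^{1/8})$ |
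| 17 | CC, polynomial time | not $O(n^{1-\varepsilon}\rho)$ | unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

**Techniques and earlier ideas.** Our algorithm learns two halves of the graph recursively and then uses their independent sets to find the edges between them. This outline is due to Angluin and Chen [1], and Black et al. [3] also test against the color classes of a known subgraph. Isolating vertices by random sampling and doubling a guessed parameter follow [7, 9]. In a quantum measurement model, De Francesco [4] learns the neighborhoods of an independent set in parallel, which beats a quadratic dependence on the degree for connected bipartite graphs of small diameter. Our lower bound uses a covering problem related to induced arboricity [2].

The main new ingredients are a merging procedure whose cost is nearly linear in $\rho$, and a proof that $\rho$ shrinks in proportion to the sampling rate, up to logarithmic terms. Together they make each level of the recursion cost $\tilde O(\rho)$.

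## 2 Notation and Preliminaries

The hidden graph is $G=(V,E)$, with $n=|V|$ and $m=|E|$. We assume that $n$ exceeds a suitable constant, since otherwise we can query all pairs. For $U\subseteq V$, let $e(U)$ and $\alpha(U)$ be the number of edges and the independence number of $G[U]$. The degeneracy $d$ is the least integer for which $V$ has an ordering in which each vertex has at most $d$ later neighbors. We write $\log$ for the base-2 logarithm, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

The query $\mathrm{CC}(Q)$ returns the partition of $Q$ into the components of $G[Q]$. An algorithm *solves GR* if, for every hidden graph on $V$, it outputs that graph with probability at least $2/3$. Its *cost on $G$* is its expected number of queries when $G$ is hidden.

**Definition 1.** For $S\subseteq V$, let $\rho(S)$ be the least real number $r\ge1$ such that $e(U)\le r\,\alpha(U)$ for all $U\subseteq S$. We write $\rho=\rho(G)=\rho(V)$.

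**Fact 1 (Turán).** Every nonempty $U$ satisfies $\alpha(U)\ge |U|^2/(2e(U)+|U|)$. The minimum-degree greedy algorithm finds an independent set of at least this size.

**Fact 2 (Chernoff).** If $X$ is a sum of independent indicator variables and has mean $\mu$, then $\Pr(X\ge 2\mu+t)\le \mathrm e^{-t}$ for $t\ge0$, and $\Pr(X\le\mu/2)\le \mathrm e^{-\mu/8}$.

**Lemma 2.** If $G$ has chromatic number $\chi$, then $d/2\le\rho\le\max\{1,\chi d\}$. Moreover, $|U|\le3\sqrt{\rho(S)}\,\alpha(U)$ whenever $U\subseteq S\subseteq V$.

*Proof.* Some nonempty $U$ induces a subgraph of minimum degree $d$, and then $e(U)\ge d|U|/2\ge d\,\alpha(U)/2$. Every $U$ satisfies $e(U)\le d|U|\le d\chi\,\alpha(U)$.

For the last claim, let $U\neq\emptyset$ and $x=|U|/\alpha(U)\ge1$. Fact 1 gives $x^2\le2\rho(S)+x$. Thus $(x-1)^2\le2\rho(S)$, and $x\le 3\sqrt{\rho(S)}$. ∎

## 3 Algorithms

Our algorithms access the graph through two operations.

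- $\mathrm{Ind}(Q)$ returns an independent subset of $Q$ that contains all isolated vertices of $G[Q]$.
- $\mathrm{Test}(I,R)$ returns the vertices of $I$ that have a neighbor in $R$. It is used only when $I$ is independent, $R$ is disjoint from $I$, and $G[R]$ is already known. The test is *positive* for the returned vertices and *negative* for the rest of $I$.

Each operation takes one CC query, because it suffices to read off the singleton components of $G[Q]$ or $G[I\cup R]$.

### 3.1 Merging Two Known Subgraphs

Let $A$ and $B$ be disjoint sets, called the *sides*, such that $G[A]$ and $G[B]$ are known. A *cross pair* has one vertex on each side. We perform tests with $I$ on one side and $R$ on the other, and decide cross pairs by two rules.

- The pair $vu$ is *rejected* if some test with $v\in I$ and $u\in R$ was negative for $v$.
- The pair $vu$ is *accepted* if some test with $v\in I$ and $u\in R$ was positive for $v$, and all pairs $vu'$ with $u'\in R\setminus\{u\}$ have been rejected, before or after that test.

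Rejected pairs are non-edges, and accepted pairs are edges. Let $W$ be the current set of vertices that belong to an undecided cross pair, and put
$$\beta(W)=\alpha(A\cap W)+\alpha(B\cap W).$$
The algorithm can compute $\beta(W)$ without queries, and $\beta(W)\ge\alpha(W)$.

Each vertex carries a *level*, which is a guess for its number of neighbors on the other side. We repeatedly run group tests for the largest independent set whose vertices share a guess.

> **Algorithm 1.** $\mathrm{Merge}(A,B)$
>
> **Input:** the graphs $G[A]$ and $G[B]$. **Output:** $G[A\cup B]$.
>
> While $W\ne\emptyset$, perform a *phase*:
>
> 1. Set $a\gets\beta(W)$ and give every vertex of $W$ level $1$.
> 2. While $\beta(W)>a/2$, perform a *round*:
>    - Choose a largest independent set $I\subseteq W$ whose vertices have the same side and the same level. Let $D$ be this level.
>    - Repeat $\lceil80D\ln n\rceil$ times: form $R$ by taking each vertex of $W$ on the other side independently with probability $1/(2D)$, and call $\mathrm{Test}(I,R)$.
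>    - Apply the two rules, update $W$, and double the levels of the vertices of $I$.

**Lemma 3.** Let $\rho'=\rho(A\cup B)$. Algorithm 1 is correct whenever it stops. With probability at least $1-n^{-15}$, it stops after $O(\rho'\log(2\rho')\log^2n)$ tests.

*Proof.* Correctness follows from the two rules. Call a round *successful* if every $v\in I$ with at most $D$ neighbors in $W$ on the other side leaves $W$.

Fix such a vertex $v$ and a vertex $u\in W$ on the other side. With probability at least $\frac1{2D}\cdot\frac12$, a sample $R$ contains $u$ and contains no neighbor of $v$ other than possibly $u$. The probability that this never happens during the round is at most $n^{-20}$. If it happens for every $u$, then all undecided non-edges at $v$ are rejected, and consequently all undecided edges at $v$ are accepted. So, given any history, a round is successful with probability at least $1-n^{-18}$.

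Each phase at least halves $\beta(W)$, so there are at most $\log n+1$ phases. As long as all rounds are successful, a vertex is chosen at most $\log n+2$ times per phase, and there are fewer than $n^2$ rounds. Hence all rounds are successful with probability at least $1-n^{-15}$. We assume this from now on.

Consider a phase that starts with $W=W_0$. Let $x(v)$ be the number of neighbors of $v$ in $W_0$ on the other side. Since $\alpha(W_0)\le a$, Definition 1 and Lemma 2 give
$$\sum_{v\in W_0}x(v)\le2e(W_0)\le2\rho'a,\qquad |W_0|\le3\sqrt{\rho'}\,a. \tag{1}$$
A vertex that is still in $W$ at a level $D>1$ has $x(v)>D/2$. The levels at which $v$ is chosen therefore sum to at most $1+4x(v)$. Summing over the rounds of the phase, we obtain
$$\sum|I|\,D\le|W_0|+8e(W_0)\le11\rho'a. \tag{2}$$

Next we show that $I$ is always large. By (1), at most $a/4$ vertices of $W$ have level above $16\rho'$. At the start of a round, maximum independent sets of $A\cap W$ and $B\cap W$ have more than $a/2$ vertices in total. More than $a/4$ of these have level at most $16\rho'$. There are two sides and at most $L=\log(32\rho')$ such levels, so
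$$|I|\ge\frac a{8L}. \tag{3}$$
By (2) and (3), the rounds of a phase satisfy $\sum D\le88\rho'L$. A round makes $O(D\log n)$ tests, and there are $O(\log n)$ phases. ∎

### 3.2 Random Induced Subgraphs

We need to bound $\rho(S)$ for a random set $S$. Its definition involves exponentially many subsets, so we first find one ordering that controls all of them. The argument resembles the analysis of greedy set cover.

**Lemma 4.** There is an ordering of $V$ in which the numbers $b(v)$ of later neighbors satisfy
$$\sum_{v\in U}b(v)\le5\rho\ln n\cdot\alpha(U)\qquad\text{for all }U\subseteq V.$$

*Proof.* Start with $Y=V$ and no tokens on the vertices. Write $t(v)$ for the number of tokens on $v$ and $\deg_Y(v)$ for its number of neighbors in $Y$. Repeat the following until $Y$ is empty. If some $v\in Y$ has $\deg_Y(v)\le t(v)$, remove it from $Y$ and append it to the ordering. Otherwise perform a *token step*: give one token to each vertex of a maximum independent set of $G[Y]$.

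At the end, $b(v)\le t(v)$ for all $v$. A token step gives at most $\alpha(U)$ tokens to $U$, so it suffices to bound the number $K$ of token steps.

Let $\Psi=\sum_{v\in Y}\max\{0,\deg_Y(v)-t(v)\}$. Initially $\Psi\le n^2$, and removals do not increase $\Psi$. Just before a token step, every term is positive and
$$1\le\Psi\le2e(Y)\le2\rho\,\alpha(Y).$$
The step decreases $\Psi$ by $\alpha(Y)\ge\Psi/(2\rho)$. Thus $1\le n^2\mathrm e^{-(K-1)/(2\rho)}$, which gives $K\le1+4\rho\ln n\le5\rho\ln n$. ∎

**Lemma 5.** Let $S$ contain each vertex independently with probability $p$, and put $g=20\ln n$. With probability at least $1-2n^{-19}$, the degeneracy of $G[S]$ is at most $2pd+g$, and
$$\rho(S)\le20p\rho\ln n+9g^2.$$

*Proof.* Apply Fact 2 to the later neighbors of each vertex, both in a degeneracy ordering and in the ordering of Lemma 4. With the stated probability, every vertex $v$ has at most $2pd+g$ later neighbors in $S$ in the first ordering, and at most $2p\,b(v)+g$ in the second. The degeneracy bound follows.

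For $U\subseteq S$, Lemmas 4 and 2 now give
$$e(U)\le\sum_{v\in U}\big(2p\,b(v)+g\big)\le\Big(10p\rho\ln n+3g\sqrt{\rho(S)}\Big)\alpha(U).$$
Hence $\rho(S)\le10p\rho\ln n+3g\sqrt{\rho(S)}$. The claim follows from $3g\sqrt{\rho(S)}\le\rho(S)/2+9g^2/2$. ∎

The recursion starts from independent sets, which we find by sampling.

**Lemma 6.** Suppose that $G[S]$ has degeneracy at most a given number $\delta\ge1$, and let $q\ge640\,\delta\ln n$ be an integer. With probability at least $1-n^{-19}$, we can partition $S$ into $q$ possibly empty independent sets using $q$ calls to $\mathrm{Ind}$.

*Proof.* Let $X$ be the set of unassigned vertices. Sample $Q\subseteq X$ by taking each vertex independently with probability $1/(8\delta)$, and make $\mathrm{Ind}(Q)$ the next class.

At least half of the vertices of $G[X]$ have degree at most $4\delta$. Each of them is an isolated vertex of $G[Q]$ with probability at least $1/(16\delta)$. So each step multiplies the expected size of $X$ by at most $1-1/(32\delta)$, whichever valid answers $\mathrm{Ind}$ gives. After $q$ steps, the expected size is at most $n^{-19}$. ∎

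### 3.3 General Graphs

We first assume that an upper bound $r$ on $\rho$ is given.

> **Algorithm 2.** Reconstruction with a bound on $\rho$
>
> **Input:** $V$ and a number $r\ge 1$. **Output:** $G$, or failure.
>
> 1. Let $P$ be the least power of two that is at least $\max\{1,r/\ln n\}$. Let $\delta=24\ln n$, and let $q$ be the least power of two that is at least $640\,\delta\ln n$.
> 2. Assign the vertices independently and uniformly to parts $S_1,\dots,S_P$.
> 3. Split each part into $q$ independent sets by the procedure of Lemma 6. Report failure if a vertex remains unassigned.
> 4. Place these $Pq$ sets, part by part, at the leaves of a complete binary tree. For a node $y$, let $V_y$ be the union of the sets below it.
> 5. From the leaves upwards, compute $G[V_y]$ by merging the sets of the two children of $y$. Return the graph at the root.

**Lemma 7.** Any graph returned by Algorithm 2 equals $G$. If $\rho\le r\le n^3$, then with probability at least $1-n^{-10}$ the algorithm returns a graph after $O(r\log^5n)$ operations.

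*Proof.* The leaves are independent sets and the merges never err, which proves the first claim.

If $y$ has depth $i\le\log P$, then $V_y$ contains each vertex independently with probability $2^{-i}$. Assume that the conclusion of Lemma 5 holds for these $2P-1$ sets. Since $d\le2r$, each part then has degeneracy at most $4r/P+20\ln n\le\delta$. Assume also that Step 3 succeeds and that the bound of Lemma 3 holds for every merge. We have $P\le2r\le 2n^3$, and at most $n-1$ merges have two nonempty sides. So all these events hold with probability at least $1-n^{-10}$.

Step 3 takes $Pq=O(r\log^2n)$ operations. We divide the merges into two groups.

*Nodes of depth less than $\log P$.* By Lemma 5,
$$\sum_y\rho(V_y)=\sum_{i<\log P}2^i\cdot O\big(2^{-i}r\log n+\log^2n\big)=O(r\log^2n). \tag{4}$$
The merge at $y$ takes $O(\rho(V_y)\log^3n)$ tests, so these merges take $O(r\log^5n)$ tests in total.

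*The remaining nodes.* Here $V_y$ lies within one part, so its degeneracy is at most $\delta'=\min\{\delta,2r\}$. We have $P\delta'\le48r$, because either $P=1$ or $P<2r/\ln n$. If $y$ has height $h$, then $V_y$ is a union of $2^h$ independent sets, and Lemma 2 gives $\rho(V_y)\le2^h\delta'$. There are $Pq/2^h$ nodes of this height. Therefore
$$\sum_y\rho(V_y)\le Pq\,\delta'\log q=O(r\log^2n\log\log n). \tag{5}$$
For these nodes, $\log(2\rho(V_y))=O(\log\log n)$. By Lemma 3, their merges take $O(r\log^4n\,(\log\log n)^2)$ tests, which is within the claimed bound. ∎

#### 3.3.1 Unknown $\rho$

**Theorem 8.** There is an adaptive randomized algorithm that is given only $V$, always outputs the hidden graph, and makes $O(\rho\log^5n)$ CC queries, both in expectation and with probability at least $1-n^{-10}$.

*Proof.* Run Algorithm 2 for $r=1,2,4,\dots$ until it returns a graph. Abort a run when it exceeds the number of operations that Lemma 7 allows for the current $r$. If $r$ exceeds $n^3$, query all pairs.

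The first value $r\ge\rho$ is less than $2\rho$, and the runs up to this one make $O(\rho\log^5n)$ queries in total. The algorithm goes beyond this run with probability at most $n^{-10}$. It never makes more than $O(n^3\log^5n)$ queries, so the bound also holds in expectation. ∎

**Corollary 9.** The algorithm of Theorem 8 has cost $O(\chi d\log^5n)$ on graphs of chromatic number $\chi$ and degeneracy $d\ge1$. It has cost $O(n\log^5n)$ on triangle-free graphs.

*Proof.* The first claim follows from Lemma 2. Neighborhoods in a triangle-free graph are independent, so $2e(U)\le|U|\,\alpha(U)$ for every $U$, and $\rho\le n/2$. ∎

The only expensive computation is finding maximum independent sets in known induced subgraphs of $G$. This takes polynomial time if $G$ is perfect [6], and in particular if $G$ is bipartite.

### 3.4 Bounded Query Size

**Theorem 10.** For every $2\le s\le n$, there is an algorithm that always outputs the hidden graph, queries only sets of size at most $s$, and has cost $\tilde O(\rho+m/s+n^2/s^2)$.

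*Proof.* If $s<40\ln n$, query all pairs. Otherwise, implement $\mathrm{Test}(I,R)$ by cutting $I$ and $R$ into blocks of size at most $\lfloor s/2\rfloor$ and testing every block of $I$ against every block of $R$. This takes $O\big((|I|/s+1)(|R|/s+1)\big)$ queries.

Consider a merge with $u=|A\cup B|$ in which all rounds are successful, and use the notation of Lemma 3. By Fact 2, the samples $R$ of one round have total size $O(u\log n)$, except with probability $n^{-20}$. The round then takes
$$O(\log n)\cdot\Big(\frac{|I|\,u}{s^2}+\frac{|I|\,D}s+\frac us+D\Big)$$
queries. Within a phase we have the following bounds.

- Each vertex is chosen $O(\log n)$ times, so $\sum|I|=\tilde O(|W_0|)=\tilde O(u)$.
- By (2), $\sum|I|\,D\le u+8e(A\cup B)$.
- By the first bound, (1), and (3), there are $\tilde O(\sqrt{\rho'})$ rounds.
- As before, $\sum D=\tilde O(\rho')$.

Since $u/s\le\sqrt{\rho'}\,u/s\le\rho'+u^2/s^2$, the merge takes $\tilde O(\rho'+e(A\cup B)/s+u^2/s^2)$ queries.

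Now run Algorithm 2 with $r_0\le r\le n^3$, where $r_0=\rho+m/s+4(n/s)^2\ln n$. Then $P\ge4n/s$. By Fact 2, every part has size at most $2n/P+20\ln n\le s$, except with probability $Pn^{-20}$. The calls to $\mathrm{Ind}$ therefore respect the size limit.

The tree has depth $O(\log n)$, and the sets $V_y$ at each depth are disjoint. Together with (4) and (5), this shows that the run takes $\tilde O(r+m/s+n^2/s^2)=\tilde O(r)$ queries with probability $1-O(n^{-10})$. Finally, double $r$ as in Theorem 8 with this budget, and also abort any run in which a part has more than $s$ vertices. ∎

## 4 Lower Bounds

We now show that the bounds of Section 3 are nearly optimal on every graph. A query *exposes* a pair $uv$ if its answer changes when we add or delete the edge $uv$. The next lemma holds for any oracle whose answer is a function of the graph and the query.

**Lemma 11.** If an algorithm solves GR, then for every graph $G$ and every pair $uv$, its run on $G$ exposes $uv$ with probability at least $1/3$.

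*Proof.* Let $G'$ differ from $G$ only in $uv$, and run the algorithm on both graphs with the same random bits. The runs agree unless the run on $G$ exposes $uv$. The output is $G$ with probability at least $2/3$ in one run and at most $1/3$ in the other. ∎

The same proof applies to an algorithm that is told $G$ and only has to decide whether the hidden graph equals $G$.

A CC query $Q$ exposes an edge exactly when that edge is a bridge of $G[Q]$. The number of bridges is limited by the independence number.

**Lemma 12.** A graph with $b$ bridges has an independent set of size at least $b/2$, which can be found in polynomial time.

*Proof.* Contract all edges that are not bridges. The result is a forest with $b$ edges, so one of its two color classes has at least $b/2$ nodes. Choose one original vertex from each of these nodes. ∎

**Theorem 13.** Every algorithm that solves GR with CC queries has cost at least $\rho(G)/6$ on every graph $G$. If its queries have size at most $s\le n$, its cost is also at least $m/(3s)$ and at least $n^2/(3s^2)$. The same bounds hold for verifying $G$.

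*Proof.* Let $c$ be the cost on $G$. Lemma 11 gives $c\ge1/3$. Fix $U\subseteq V$. An edge of $G[U]$ that is exposed by a query $Q$ is also a bridge of $G[Q\cap U]$. By Lemma 12, one query exposes at most $2\alpha(U)$ such edges. By Lemma 11, the expected number of exposed edges of $G[U]$ is at least $e(U)/3$. Hence $e(U)\le6c\,\alpha(U)$ for all $U$, and $\rho\le6c$.

A query of size at most $s$ exposes fewer than $s$ edges and at most $\binom s2$ pairs. The other two bounds follow in the same way, using $\binom n2/\binom s2\ge n^2/s^2$. ∎

**Corollary 14.** The algorithm of Theorem 8 is instance-optimal up to a factor $O(\log^5n)$. No algorithm is instance-optimal up to a factor $o(\log n)$.

*Proof.* The first claim combines Theorems 8 and 13.

For the second, consider the $n$ spanning stars on $V$. The star with center $v$ is verified by the queries $V$ and $V\setminus\{v\}$, so some correct algorithm has cost $2$ on it. On the other hand, each query has at most two possible answers over all these stars. If an algorithm has cost at most $c$ on each star, then it outputs each star within $6c$ queries with probability at least $1/2$. For some fixed choice of random bits it does so for at least $n/2$ stars, which forces $2^{6c}\ge n/2$. ∎

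### 4.1 Deterministic Algorithms

Against a deterministic algorithm, an adversary can pretend that most of the graph is a clique. It later replaces the clique by a sparse bipartite graph that gives the same answers. The next lemma supplies the replacement. Throughout this subsection, $\ell=\lceil3\log n\rceil$.

**Lemma 15.** Let $1\le T\le n$, and let $\mathcal Q$ be a family of at most $T$ subsets of a set $X\subseteq V$. There is a bipartite graph $H$ on $X$, of degeneracy at most $33\ell\sqrt T$, such that $H[Q]$ is connected for every $Q\in\mathcal Q$ with $|Q|>\ell$.

*Proof.* We order $X$ by repeatedly removing a vertex $v$ from the remaining set $Y$. We join $v$ to at most $33\ell\sqrt T$ other vertices of $Y$, including at least $\min\{\ell,|Q\cap Y|-1\}$ vertices of each $Q\in\mathcal Q$ that contains $v$.

To see that this is possible, call $Q$ *small* if $|Q\cap Y|\le|Y|/\sqrt T$, and *large* otherwise. By averaging, some $v\in Y$ lies in at most $\sqrt T$ small sets. These require at most $\ell\sqrt T$ neighbors.

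If $|Y|\le16\ell\sqrt T$, let $Z=Y$. Otherwise, sample $Z\subseteq Y$ at rate $16\ell\sqrt T/|Y|$. By Fact 2 and Markov's inequality, with positive probability $Z$ has more than $8\ell$ vertices in every large set and $|Z|\le32\ell\sqrt T$. Fix such a $Z$. In both cases, joining $v$ to $Z\setminus\{v\}$ meets the requirement for the large sets.

Now let $Q\in\mathcal Q$ with $|Q|>\ell$. Its last $\ell+1$ vertices form a clique, and each of its other vertices has at least $\ell$ later neighbors in $Q$. Color $X$ uniformly at random with two colors. The clique is monochromatic with probability $2^{-\ell}\le n^{-3}$. Each other vertex of $Q$ lacks a later neighbor of the opposite color in $Q$ with probability at most $n^{-3}$.

There are at most $nT\le n^2$ such events, so some coloring avoids all of them. Let $H$ consist of the bichromatic edges. In $H[Q]$, the last $\ell+1$ vertices induce a connected graph, and every other vertex has a path to them. ∎

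**Theorem 16.** Let $T$ be an integer with $1\le T\le n^{1/4}$. Every deterministic algorithm that solves GR makes more than $T$ CC queries on some $4$-colorable graph with $\rho=O(\sqrt T\log n)$.

*Proof.* Put $z=T^2\ell+1$. The adversary maintains a graph $\Gamma$ and a set of *live* vertices, which form a clique in $\Gamma$. Initially all vertices are live. It answers the first $T$ queries while keeping two invariants:

1. all answers so far are correct for $\Gamma$;
2. every answered query contains either no live vertex or at least $z$ live vertices.

A set $X$ of live vertices is *closed* if every answered query has either no live vertex outside $X$ or at least $z$ of them. The adversary *retires* a closed set $X$ as follows.

- It deletes the edges of the live clique that meet $X$.
- It adds the graph $H$ given by Lemma 15 for the sets $Q\cap X$, where $Q$ ranges over the answered queries.
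- For each answered $Q$ with live vertices outside $X$, it adds one edge, called a *link*, from each component of $H[Q\cap X]$ to a live vertex of $Q\setminus X$. This vertex is the *target* of the link. No vertex is used as a target twice.
- It declares that the vertices of $X$ are no longer live.

Each $H[Q\cap X]$ has at most $\ell$ components. At most $T$ retirements will create links, so there are at most $T^2\ell<z$ links in total. An unused target is therefore always available.

Retirement replaces the live clique by a subgraph in which the previously live vertices of each answered query $Q$ remain connected. If some of them lie outside $X$, the links ensure this. Otherwise there are none of them or at least $z>\ell$, and Lemma 15 ensures it. Thus the first invariant is preserved. The second is preserved because $X$ is closed.

When a new query has fewer than $z$ live vertices, the adversary lets $X$ be the set of these vertices. While $X$ is not closed, it adds to $X$ the remaining live vertices of a violating query. It then retires $X$. In all cases, it answers the new query according to the current $\Gamma$, and the invariants continue to hold.

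Each query contributes to a retired set at most once, and it contributes fewer than $z$ vertices. So at most $Tz=O(n^{3/4}\log n)$ vertices are retired. When the algorithm halts or has received $T$ answers, $\Gamma$ still contains a clique on five vertices. Retire all remaining live vertices, which creates no links, and call the resulting graph $G$.

The links form a forest, because each vertex has at most one link to a vertex retired earlier and none to a vertex retired at the same time. The other edges of $G$ form vertex-disjoint bipartite graphs. Hence $G$ is $4$-colorable, and every $U$ satisfies $e(U)\le(33\ell\sqrt T+1)|U|$ and $\alpha(U)\ge|U|/4$. This gives $\rho(G)=O(\sqrt T\log n)$.

The answers are consistent both with $G$ and with a graph that contains a clique on five vertices. The algorithm therefore cannot have halted, and it makes more than $T$ queries on $G$. ∎

### 4.2 Polynomial-Time Algorithms

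We use Zuckerman's theorem [11]: for every $\gamma>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\gamma}$.

**Theorem 17.** Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves GR with cost $O(n^{1-\varepsilon}\rho)$ on every graph.

*Proof.* Suppose that such an algorithm exists. We use it to color an explicitly given graph $G$ of chromatic number $\chi$.

Let $U$ be the set of uncolored vertices and $u=|U|$. Simulate the algorithm on $G[U]$. By Lemma 2, its cost is $O(\chi u^{2-\varepsilon})$. By Lemma 11, the expected fraction of exposed edges is at least $1/3$, so this fraction is at least $1/6$ with probability at least $1/5$. By Markov's inequality, with probability at least $1/10$ this happens within $O(\chi u^{2-\varepsilon})$ queries.

Applying Lemma 12 to the query with the most bridges then yields an independent set of size $\Omega\big(e(U)/(\chi u^{2-\varepsilon})\big)$. Repeating the simulation $n$ times makes the failure probability exponentially small.

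Fact 1 yields a second independent set. If $e(U)\le u$, its size is at least $u/3$. Otherwise its size is at least $u^2/(3e(U))$, and the product of the two sizes is $\Omega(u^\varepsilon/\chi)$. In either case, the larger set has size $\Omega(u^{\varepsilon/2}/\sqrt\chi)$. Give it a new color and repeat. The number of colors used is
$$O\Big(\sqrt\chi\sum_{j\le n}j^{-\varepsilon/2}\Big)=O\big(\chi\,n^{1-\varepsilon/2}\big).$$
Zuckerman's theorem with $\gamma=\varepsilon/3$ now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 Relationship with Other Oracles

We compare the CC oracle with a weaker oracle and a stronger one. Both may choose adversarially among the valid answers, and an algorithm must work for all such choices. On every graph, the three oracles have the same query complexity up to polylogarithmic factors.

### 5.1 Relationship with the Representative Oracle

The *representative oracle*, proposed in [7], returns one vertex from each component of $G[Q]$. Its choices may depend on all earlier queries. A returned vertex may be isolated, or it may represent a large component. In the situation that our algorithm needs, we can tell these cases apart.

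**Lemma 18.** The operation $\mathrm{Test}(I,R)$ can be implemented deterministically with $O(\log n)$ representative queries, each on a subset of $I\cup R$.

*Proof.* Query $I\cup R$, and let $I'$ be the set of returned vertices of $I$. A vertex of $I\setminus I'$ is not isolated, so it has a neighbor in $R$. The vertices of $I'$ lie in different components of $G[I\cup R]$. Hence each component of $G[R]$ is adjacent to at most one vertex of $I'$. We know these components, since $G[R]$ is known.

Let $h=\lceil\log n\rceil$, and give the vertices $v\in I'$ distinct $h$-element sets $\sigma(v)\subseteq\{1,\dots,2h\}$. For $i=1,\dots,2h$, query
$$Q_i=R\cup\{v\in I':i\in\sigma(v)\}.$$
For a component $C$ of $G[R]$, let $\sigma(C)$ be the set of indices $i$ for which no vertex of $C$ is returned. We claim that $v\in I'$ has a neighbor in $R$ if and only if one of the following holds:

1. $v$ is not returned for some $Q_i$ that contains it;
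2. $\sigma(v)\subseteq\sigma(C)$ for some component $C$ of $G[R]$.

Suppose that $v$ is adjacent to $C$ and condition 1 fails. For each $i\in\sigma(v)$, the vertex $v$ represents the component of $G[Q_i]$ that contains $C$. So condition 2 holds.

Conversely, condition 1 implies that $v$ is not isolated, so it has a neighbor in $R$. Suppose that condition 2 holds. For each $i\in\sigma(v)$, the set $C$ is not a component of $G[Q_i]$, so it is adjacent to a vertex of $I'\cap Q_i$. This vertex must be the unique vertex $v'\in I'$ adjacent to $C$. Hence $\sigma(v)\subseteq\sigma(v')$, and therefore $v=v'$. ∎

**Theorem 19.** Every graph can be reconstructed without error using $O(\rho\log^6n)$ representative queries in expectation. Theorem 10 also holds for the representative oracle.

*Proof.* The representatives of $G[Q]$ form an independent set that contains all isolated vertices, so one query implements $\mathrm{Ind}(Q)$. Lemma 18 implements $\mathrm{Test}$, and a query on two vertices reveals whether they are adjacent. The algorithms of Theorems 8 and 10 use nothing else. ∎

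A CC query can simulate a representative query, so the lower bounds of Theorem 13 apply to this oracle as well.

### 5.2 Relationship with the Spanning Forest Oracle

The *spanning forest oracle* returns a spanning tree of each component of $G[Q]$. It determines the components, so Theorem 8 applies to it. Although it names edges directly, it gives little further advantage.

**Theorem 20.** For every graph $G$, there is a rule for choosing spanning forests under which every algorithm that solves GR has cost $\Omega(\rho(G)/\log n)$ on $G$.

*Proof.* If $\rho=1$, this follows from Lemma 11. Otherwise, choose a nonempty $U$ with $e(U)=\rho\,\alpha(U)$, and put $t=\lceil(1+4\log n)\,\alpha(U)\rceil$.

Color the edges of $G[U]$ red or blue, independently and uniformly. By Fact 1, any $t$ vertices of $U$ span at least $\frac t2\big(t/\alpha(U)-1\big)\ge2t\log n$ edges. The probability that some $t$ vertices of $U$ span no red edge is therefore at most $n^t\cdot n^{-2t}<1/2$. With probability at least $1/2$, at least half of the edges are blue. Fix a coloring in which at least half of the edges are blue and every $t$ vertices of $U$ span a red edge.

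Order all pairs of vertices so that the blue edges come last. For any hidden graph and query, let the oracle scan the induced edges in this order and keep each edge that creates no cycle. Deleting an edge that is not kept leaves the answer unchanged, so only kept edges are exposed.

Suppose that $G$ is hidden. When the scan reaches the blue edges, fewer than $t$ components meet $U$. Otherwise, one vertex of $U$ from each of $t$ components would form a set with no red edge. Thus each query exposes fewer than $t$ blue edges. By Lemma 11, the cost is at least $e(U)/(6t)=\Omega(\rho/\log n)$. ∎

## 6 Conclusions

Up to polylogarithmic factors, the edge-independence ratio gives the number of CC queries needed to reconstruct or to verify any graph, and one algorithm attains it without prior knowledge. The same parameter describes oracles that report as little as one vertex per component or as much as a spanning forest. Limiting the query size to $s$ adds the terms $m/s$ and $n^2/s^2$.

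We have not determined the best factor for instance optimality, which lies between $\Omega(\log n)$ and $O(\log^5n)$. In particular, we do not know whether $O(\rho\log n)$ queries always suffice. Our merging procedure is also highly sequential, and it is open how few rounds of adaptivity allow $\tilde O(\rho)$ queries.

Finally, Theorem 10 limits the size of the queried set $Q$. In learning Markov networks, it is also natural to limit the conditioning set $V\setminus Q$. It would be useful to find a parameter that describes every graph under that restriction.
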